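# Gibbs Maximum Principle for Discrete Approximations in Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We identify the limits of Euler approximations of a nonconvex optimal control problem when the tolerances in the equality constraints have product $e^{-(\kappa+o(1))/h}$, where $h$ is the step. For a finite control set and almost every smooth control-affine perturbation of the dynamics, discretization adds a hidden constraint to the relaxed problem: the entropy of the control must be at least $\kappa$. Every limit of optimal controls either satisfies the Pontryagin maximum principle or is a Gibbs distribution of the Hamiltonian at positive temperature. In the second case the discrete optimal controls have the local statistics of independent samples from this distribution. Under a normality condition, the optimal values converge to the entropy-constrained value. For a fixed system that is smooth in time and state, the same conclusions hold on most slightly perturbed meshes if $\kappa=0$. They hold there for every $\kappa$ under a general position condition and for almost every right-hand side. The cost and the inequality constraints need only be Lipschitz.**

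**Keywords.** Optimal control, discrete approximations, approximate maximum principle, entropy.

## I. Introduction

Let $U\subset\mathbb R^m$ and $g=(g_1,\dots,g_r)$ with $r\ge1$. We study the Mayer problem

$$
(P)\quad\begin{cases}\text{minimize }\varphi_0(x(1))\text{ subject to}\\ \dot x=f(t,x,u),\quad u(t)\in U,\quad x(0)=x_0\in\mathbb R^n,\\ \varphi_i(x(1))\le0,\quad i=1,\dots,q,\\ g(x(1))=0\end{cases}
$$

through its Euler approximations with $h=1/N$ and $t_j=jh$:

$$
(P_N)\quad\begin{cases}\text{minimize }\varphi_0(x_N)\text{ subject to}\\ x_{j+1}=x_j+hf(t_j,x_j,u_j),\quad u_j\in U,\quad 0\le j<N,\\ \varphi_i(x_N)\le\alpha_{iN},\quad i=1,\dots,q,\\ |g_i(x_N)|\le\delta_{iN},\quad i=1,\dots,r.\end{cases}
$$

Our standing assumptions are the following.

- **(H1)** $U$ is compact and has at least two points. The functions $f$ and $f_x$ are continuous, and $f_x$ is bounded.
- **(H2)** Each $\varphi_i$ is locally Lipschitz. The map $g$ is $C^1$, and $g'(x)$ has rank $r$ whenever $g(x)=0$.
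- **(H3)** $\alpha_{iN}\to0$ and $0<\delta_{iN}\to0$. The limits $\kappa_i=\lim h\log(1/\delta_{iN})$ exist and are finite. We put $\kappa=\kappa_1+\dots+\kappa_r$.

Let $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$. The adjoint system along an optimal process of $(P_N)$ is

$$p_j=p_{j+1}+hH_x(t_j,\bar x_j,p_{j+1},\bar u_j).\tag{1}$$

Below, $\partial$ is the limiting subdifferential, which is the usual one for convex functions.

Without convexity of the velocity sets, $\bar u_j$ need not maximize $H$. The basic stability theorem says that it nearly does. It is due to Mordukhovich [1] for smooth data and to Mordukhovich and Shvartsman [3], [4] in the nonsmooth case.

**Theorem 1. (Approximate Maximum Principle)** *Let the $\varphi_i$ be all smooth or all convex, and let the optimal endpoints converge to $\tilde x$. Assume that the optimal controls are proper (an asymptotic one-sided continuity condition, see [3]) and that the consistency condition*

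$$h/\delta_{iN}\to0,\qquad i=1,\dots,r,\tag{2}$$

*holds. Then for every $\varepsilon>0$ and all large $N$ there are normalized multipliers $\lambda_i\ge0$ and $\eta\in\mathbb R^r$, with approximate complementary slackness, and a solution of (1) with*

$$-p_N\in\sum_{i=0}^q\lambda_i\partial\varphi_i(\tilde x)+g'(\tilde x)^*\eta\tag{3}$$

*such that, for all $j$,*

$$H(t_j,\bar x_j,p_{j+1},\bar u_j)\ge\max_{v\in U}H(t_j,\bar x_j,p_{j+1},v)-\varepsilon.\tag{4}$$

Neither properness nor (2) can simply be dropped; see [2] and [5, Section 6.4]. Computations, however, are commonly run with tolerances far below the step. For $N=100$ and $\delta=10^{-8}$ we have $h\log(1/\delta)\approx0.18$. The purpose of this paper is to find what replaces the maximum principle in this regime.

Let $\mathcal R$ be the space of relaxed controls $\mu=(\mu_t)$, with the weak topology of the measures $dt\,\mu_t(du)$. It is compact and metrizable [6]. Denote by $x^\mu$ the trajectory of $\mu$. We call $\mu$ *ordinary* if almost every $\mu_t$ is a point mass. A discrete control is identified with the ordinary control equal to $u_j$ on $[jh,(j+1)h)$. For finite $U$, the entropy of $\mu$ is

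$$S(\mu)=-\int_0^1\sum_{u\in U}\mu_t(u)\log\mu_t(u)\,dt.$$

For infinite $U$ we set $S\equiv+\infty$. The limit problem turns out to be

$$
(R_\kappa)\quad\begin{cases}\text{minimize }\varphi_0(x^\mu(1))\text{ over }\mu\in\mathcal R\text{ subject to}\\ \varphi_i(x^\mu(1))\le0\ \ (1\le i\le q),\quad g(x^\mu(1))=0,\quad S(\mu)\ge\kappa.\end{cases}
$$

Thus $(R_0)$ is the usual relaxation of $(P)$. Let $V(\kappa)$ and $V_N$ be the values of $(R_\kappa)$ and $(P_N)$, with $\inf\emptyset=+\infty$.

Let $\mu$ be feasible in $(R_\kappa)$, with endpoint $\tilde x$. We call $\mu$ an *extremal* if there are $\lambda_0,\dots,\lambda_q\ge0$, $\eta\in\mathbb R^r$ and $\theta\ge0$, not all zero, and an arc $p$ such that

$$-\dot p=\int H_x(t,x^\mu,p,u)\,\mu_t(du),\qquad\lambda_i\varphi_i(\tilde x)=0\quad(1\le i\le q),$$

the vector $-p(1)$ belongs to the right-hand side of (3), and one of the following holds.

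- **(A)** $\theta=0$, and for a.e. $t$ the measure $\mu_t$ is concentrated on the maximizers of $H(t,x^\mu(t),p(t),\cdot)$.
- **(B)** $\theta>0$, $U$ is finite, $S(\mu)=\kappa$, and for a.e. $t$

$$\mu_t(u)=\frac{\exp\big(H(t,x^\mu(t),p(t),u)/\theta\big)}{\sum_{v\in U}\exp\big(H(t,x^\mu(t),p(t),v)/\theta\big)}.\tag{5}$$

Case (A) is the Pontryagin maximum principle, and case (B) is the Gibbs law at temperature $\theta$. A solution of $(R_\kappa)$ is *normal* if it is not an extremal with $\lambda_0=0$.

For finite $U$, cut a discrete control $u$ into consecutive blocks of length $k$ and discard the remainder. This gives a discrete control $u^{[k]}$ with $\lfloor N/k\rfloor$ steps and values in $U^k$.

We perturb the dynamics to

$$f(t,x,u)+a(t)+B(t)u,\qquad Z=(a,B)\in\mathcal Z:=C^\infty\big([0,1];\mathbb R^{n\times(m+1)}\big).\tag{6}$$

"Almost every $Z$" is meant in the sense of prevalence [7]: the exceptional $Z$ lie in a Borel set all of whose translates are null for one compactly supported probability measure on $\mathcal Z$.

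**Theorem 2. (Gibbs Maximum Principle)** *Assume (H1) and (H2). For almost every $Z$, the following holds for system (6) and all tolerances satisfying (H3). Let $\bar u^N$ be optimal in $(P_N)$ along a subsequence, and let $\bar u^N\to\bar\mu$. Then $\bar\mu$ is an extremal of $(R_\kappa)$. Moreover:*

*(a) In case (A), solve (1) with $p_N=p(1)$. For every $\varepsilon>0$, inequality (4) holds at all but $o(N)$ mesh points. Case (A) always occurs if $\kappa=0$ or $U$ is infinite.*

*(b) In case (B), $(\bar u^N)^{[k]}\to(\bar\mu_t^{\otimes k})_t$ for every $k$. That is, near time $t$ each word $(v_1,\dots,v_k)$ occurs with limiting frequency $\bar\mu_t(v_1)\cdots\bar\mu_t(v_k)$.*

**Theorem 3. (Limit of the Optimal Values)** *For the same $Z$ and the same tolerances, $\liminf V_N\ge V(\kappa)$. If $(R_\kappa)$ has a normal solution, then $V_N\to V(\kappa)$, and every limit of optimal controls solves $(R_\kappa)$. If $U$ is finite, $\kappa>0$, and $(R_0)$ is feasible and has only ordinary solutions, then $\liminf V_N>V(0)$.*

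The mechanism is as follows. To hit a target of volume $e^{-\kappa N}$, one must choose among about $e^{\kappa N}$ controls, and the Gibbs law provides that many at the least cost. In particular, if $U$ is finite, $\kappa>0$, and all Pontryagin extremals of $(R_0)$ are ordinary, then (B) must occur. Theorem 2 does not contain Theorem 1: it assumes neither properness nor (2), but it allows exceptional mesh points.

One can also keep the system fixed and perturb the mesh. Let $\omega_1,\dots,\omega_{N-1}$ be independent standard normal variables, and let $\hat\omega_j$ be the projection of $\omega_j$ onto $[-\log N,\log N]$. Put

$$t_0=0,\qquad t_N=1,\qquad t_j=h\big(j+N^{-1/4}\hat\omega_j\big),\tag{7}$$

and use the steps $t_{j+1}-t_j$ in $(P_N)$ and (1). Each node moves by $o(h)$.

A system with finite $U$ is in *general position* if the following holds for every $\mu\in\mathcal R$ and every $\eta\ne0$. For the adjoint arc with $p(1)=g'(x^\mu(1))^*\eta$, the numbers $H(t,x^\mu(t),p(t),u)$, $u\in U$, are distinct for a.e. $t$. For $\dot x=Ax+Bu$ and linear surjective $g$, this follows from Kalman's rank condition for the pairs $(A,B(u-v))$ with $u\ne v$.

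**Theorem 4. (Fixed Systems)** *Assume (H1)–(H3), and let $f_t$ exist and be continuous.*

*(a) If $\kappa=0$, there are sets $\mathcal M_N$ of meshes (7), with probability tending to one, such that the conclusions of Theorems 2 and 3 hold for the unperturbed system along every sequence of meshes chosen from the $\mathcal M_N$.*

*(b) If $U$ is finite and the system is in general position, the same is true for any $\kappa$, with $g$ replaced by $g-b$, for Lebesgue almost every $b\in\mathbb R^r$.*

**Example.** Let $U=\{0,1\}$, $\dot x^1=u$, $\dot x^2=tu$ and $x(0)=0$. Minimize $x^2(1)$ subject to $x^1(1)=b\in(0,1)$. The optimal control of $(P)$ switches once, at $t=b$. Suppose that $0<\kappa<-b\log b-(1-b)\log(1-b)$.

On the uniform mesh $x^1_N\in h\mathbb Z$, so for almost every $b$ the problem $(P_N)$ is eventually infeasible. Some perturbation is therefore necessary in the theorems above.

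On the meshes of Theorem 4(b), for almost every $b$, the optimal controls converge to the Fermi–Dirac profile

$$\bar\mu_t(1)=\big(1+e^{(t-t_*)/\theta}\big)^{-1},$$

where $t_*$ and $\theta$ are determined by $\int_0^1\bar\mu_t(1)\,dt=b$ and $S(\bar\mu)=\kappa$. Indeed, (A) would force $S=0$, while (B) with $\lambda_0=0$ would force $\bar\mu_t(1)\equiv b$.

Exponential thresholds are known for random number partitioning [8]. The closest result we know is the phase diagram of Borgs, Chayes, Mertens and Pittel [9], where an entropy curve arises for sums of independent random integers under a cardinality constraint. Gibbs distributions also occur in maximum entropy control [12], [13]. There the entropy is inserted into the cost by design, whereas $(P_N)$ contains neither entropy nor randomized controls.

Several ideas in the proofs come from elsewhere. The volume count resembles those used for invariance entropy [14]. The doubling argument in Lemma 7 adapts Lueker's argument for random subset sums [10]. Section IV uses Shannon's random coding idea and the second moment method, as applied to subset sums in [11] and the works cited there.

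## II. Reduction to Two Properties

The letters $c,C$ denote positive constants independent of $N$. We write $|E|$ for volume or cardinality, and $G(u)=g(x_N)$.

Let $X^\mu(t)$ be the transition matrix from time $t$ to time $1$ of the system linearized along $x^\mu$. Put

$$w^\mu(t,u)=g'(x^\mu(1))\,X^\mu(t)\,f(t,x^\mu(t),u).$$

We use the following standard facts about relaxed controls and Euler's scheme. The functions $x^\mu$ and $X^\mu$ depend continuously on $\mu$ in the uniform norm. Every $\mu$ is a limit of discrete controls $u^N$, and changing $o(N)$ entries does not affect this limit. If $u^N\to\mu$, then $x_j-x^\mu(t_j)\to0$ and $\partial x_N/\partial x_j-X^\mu(t_j)\to0$ uniformly in $j$. By the mean value theorem, replacing one entry $u_j$ by $v$ then changes $G$ by

$$h\big[w^\mu(t_j,v)-w^\mu(t_j,u_j)+o(1)\big],\tag{8}$$

uniformly in $j$ and $v$.

By Gronwall's lemma, these facts persist under the following *small modifications* of the scheme:

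- adding to $f$ a term, independent of $x$, that tends to zero uniformly;
- moving the nodes by $o(h)$;
- starting at an index $J=o(N)$ from a point that tends to $x_0$.

An asymptotic statement valid for all sequences $u^N\to\mu$ holds uniformly over families that converge uniformly to $\mu$, as one sees by selecting the worst member.

Call $\mu$ *regular* if, for every $\eta\ne0$,

$$\int_0^1\!\!\int_U\Big[\langle\eta,w^\mu(t,u)\rangle-\min_{v\in U}\langle\eta,w^\mu(t,v)\rangle\Big]\mu_t(du)\,dt>0.\tag{9}$$

Regular controls form an open set. A feasible control that is not regular satisfies (A) with all $\lambda_i=0$. Call $\mu$ *strictly feasible* if it is regular, $g(x^\mu(1))=0$, $\varphi_i(x^\mu(1))<0$ for $1\le i\le q$, and $S(\mu)>\kappa$.

**Lemma 1.** Let $\bar\mu$ be feasible in $(R_\kappa)$.

(a) If no strictly feasible control has a smaller cost, then $\bar\mu$ is an extremal.

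(b) If $\bar\mu$ is not a limit of strictly feasible controls, then it is an extremal with $\lambda_0=0$.

**Proof of Lemma 1.** We may assume that $\bar\mu$ is regular. Take $\mu^1,\dots,\mu^k\in\mathcal R$ and put $\mu(z)=\bar\mu+\sum_l z_l(\mu^l-\bar\mu)$. The corresponding endpoint $\xi(z)$ is defined and $C^1$ for all $z$ near $0$. We have $\xi(0)=\tilde x$ and $\partial\xi/\partial z_l(0)=y(\mu^l)$, where

$$y(\mu)=\int_0^1X^{\bar\mu}(t)\int_U f(t,x^{\bar\mu}(t),u)\,(\mu_t-\bar\mu_t)(du)\,dt.$$

For finite $U$ and small $z\ge0$, concavity gives

$$S(\mu(z))\ge e(z):=S(\bar\mu)+\sum_lz_l\big(S(\mu^l)-S(\bar\mu)\big).$$

Consider the function

$$\max\big\{\varphi_0(\xi(z))-\varphi_0(\tilde x),\ \varphi_1(\xi(z)),\dots,\varphi_q(\xi(z)),\ \kappa-e(z)\big\}.$$

Omit the last entry if $U$ is infinite, and the first entry in case (b). By hypothesis, this function is nonnegative for small $z\ge0$ with $g(\xi(z))=0$. It is nonpositive at $z=0$. So $0$ is a constrained local minimizer, with value zero.

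We apply the multiplier rule for limiting subgradients [5, Chapters 3 and 5]. It gives nonnegative weights $\lambda_i,\theta$ for the entries, vanishing on the inactive or omitted ones, and a vector $\eta$, not all zero. The weighted sum of suitable subgradients of the entries, plus $(g\circ\xi)'(0)^*\eta$, has nonnegative components. By the chain rule $\partial(\varphi_i\circ\xi)(0)\subset\xi'(0)^*\partial\varphi_i(\tilde x)$, there is a vector $\pi$ with $-\pi$ in the right-hand side of (3) such that

$$\langle\pi,y(\mu)\rangle+\theta\big(S(\mu)-S(\bar\mu)\big)\le0\tag{10}$$

for $\mu=\mu^1,\dots,\mu^k$. The second term is absent for infinite $U$.

After normalizing $(\lambda,\eta,\theta)$, the admissible collections $(\lambda,\eta,\theta,\pi)$ form a compact set. By the finite intersection property, one collection satisfies (10) for all $\mu\in\mathcal R$.

Put $p(t)=X^{\bar\mu}(t)^*\pi$. Then (10) says that $\bar\mu$ maximizes

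$$\iint H(t,x^{\bar\mu}(t),p(t),u)\,\mu_t(du)\,dt+\theta S(\mu)$$

over $\mathcal R$. For $\theta=0$ this is (A). For $\theta>0$ the unique maximizer is (5), and $S(\bar\mu)=\kappa$ because the last entry is active. Lemma 1 is proved.

The main work is to establish the following two properties.

**(I)** Let $U$ be finite. If $|G_i(u^N)|\le\delta_{iN}$ for all $i$ along a subsequence, and $(u^N)^{[k]}\to\nu$, then $S(\nu)\ge k\kappa$.

**(II)** If $\mu$ is regular, $g(x^\mu(1))=0$ and $S(\mu)>\kappa$, then there are $u^N\to\mu$ with $|G_i(u^N)|\le\delta_{iN}$ for all $i$ and all large $N$.

**Lemma 2.** Let $U$ be finite. Then $S$ is upper semicontinuous. If $s>S(\mu)$, some neighborhood of $\mu$ contains at most $e^{sN}$ discrete controls for large $N$. If $s<S(\mu)$, every neighborhood contains at least $e^{sN}$ of them for large $N$.

**Proof of Lemma 2.** Let $\mu^{(d)}$ be obtained by averaging $\mu_t$ over each of $d$ equal subintervals. The function $\mu\mapsto S(\mu^{(d)})$ is continuous. It is at least $S(\mu)$ by concavity, and it tends to $S(\mu)$ as $d\to\infty$ because $\mu^{(d)}\to\mu$ in $L^1$. This gives upper semicontinuity.

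For fixed $d$, classify the discrete controls by the number of occurrences of each value in each subinterval. There are polynomially many classes. By Stirling's formula, the class of $u$ has $\exp\big(N(S(u^{(d)})+o(1))\big)$ members. This gives the upper bound. For the lower bound, take the class whose frequencies approximate $\mu^{(d)}$. It lies in any prescribed neighborhood of $\mu$ when $d$, and then $N$, are large. Lemma 2 is proved.

Applying Lemma 2 to the alphabet $U^k$, we obtain for large $N$:

$$\text{if }S(\nu)<ks,\text{ then }|\{u:u^{[k]}\in W\}|\le e^{sN}\text{ for some neighborhood }W\text{ of }\nu.\tag{11}$$

**Lemma 3.** On uniform meshes, and on meshes (7), properties (I) and (II) imply the conclusions of Theorems 2 and 3.

**Proof of Lemma 3.** By (I) with $k=1$, every limit of feasible controls of $(P_N)$ is feasible in $(R_\kappa)$. Hence $\liminf V_N\ge V(\kappa)$.

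If $\mu$ is strictly feasible, the controls given by (II) are feasible in $(P_N)$ for large $N$. Hence

$$\limsup V_N\le\varphi_0(x^\mu(1)).$$

By Lemma 1(a), every limit $\bar\mu$ of optimal controls is therefore an extremal. By Lemma 1(b), a normal solution is a limit of strictly feasible controls. If one exists, it follows that $V_N\to V(\kappa)$ and that $\bar\mu$ solves $(R_\kappa)$.

Since $S$ is upper semicontinuous, $(R_\kappa)$ has a solution whenever it is feasible. For finite $U$ and $\kappa>0$, this solution is not ordinary. So $V(\kappa)>V(0)$ under the last hypothesis of Theorem 3.

In case (A), $p_j-p(t_j)\to0$ uniformly. Therefore

$$h\sum_j\Big[\max_vH(t_j,\bar x_j,p_{j+1},v)-H(t_j,\bar x_j,p_{j+1},\bar u_j)\Big]\to\iint\big(\max_vH-H\big)\,d\bar\mu_t\,dt=0.$$

This gives (4) outside $o(N)$ points. The law (5) has positive entropy, so (B) is impossible when $\kappa=0$.

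In case (B), let $\nu$ be a limit point of $(\bar u^N)^{[k]}$, with marginals $\nu^1,\dots,\nu^k$. Their average is $\bar\mu$. By (I), subadditivity and concavity of entropy,

$$k\kappa\le S(\nu)\le\sum_iS(\nu^i)\le kS(\bar\mu)=k\kappa.$$

Equality in the second inequality makes $\nu_t$ a product measure for a.e. $t$. Equality in the third makes all its marginals equal to $\bar\mu_t$. Lemma 3 is proved.

The next lemma provides accuracy $O(h)$, which is the starting point for (II).

**Lemma 4.** Let $\mu$ be regular with $g(x^\mu(1))=0$. There are $\tau,C>0$ such that, for every small modification of the scheme, any sequence $u^N\to\mu$ can be changed at $o(N)$ indices $j\ge\tau N$ so that $|G|\le Ch$ for large $N$. The same holds for an average of $G$ over the meshes (7).

**Proof of Lemma 4.** By (9) and compactness of the unit sphere, there are $\tau,c>0$, finitely many open sets $O_l\subset(\tau,1]\times U$ of positive $dt\,\mu_t(du)$ measure, and points $v^l\in U$, with the following property. For every unit vector $\eta$, some $l$ satisfies

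$$\langle\eta,w^\mu(t,v^l)-w^\mu(t,u)\rangle<-2c\quad\text{for all }(t,u)\in O_l.$$

Since $u^N\to\mu$, for large $N$ each $O_l$ contains a pair $(jh,u_j)$.

If $G\ne0$, take $\eta=G/|G|$ and replace such an entry $u_j$ by $v^l$. By (8), the new value satisfies

$$|G_{\rm new}|^2\le|G|^2-2ch|G|+C'h^2.$$

So $|G|$ decreases by at least $ch/2$ as long as $|G|\ge C'h/c$. Initially $G=o(1)$, so we stop after $o(N)$ steps. All intermediate controls still converge to $\mu$, which justifies each step. Formula (8) is uniform over the meshes (7), so the argument also applies to averages. Lemma 4 is proved.

## III. Proof of Theorems 2 and 3

An invertible affine change of the control variable induces a linear automorphism of $\mathcal Z$. We may therefore assume that $0,e_1\in U$. Write $\hat u=(1,u)$, so that the perturbation in (6) is $Z(t)\hat u$.

Fix $\psi\in C^\infty$ with support in $(-\frac12,\frac12)$ and $\psi=1$ on $[-\frac14,\frac14]$. Put

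$$\zeta(t)=\sum_{K\ge1}\sigma_K\sum_{i=0}^{K-1}M_{K,i}\,\psi(Kt-i),\qquad\sigma_K=e^{-(\log K)^2}.$$

All entries of the $n\times(m+1)$ matrices $M_{K,i}$ are independent and uniform on $[-1,1]$. The series converges in every $C^k$ norm, uniformly in the coefficients. Hence the law of $\zeta$ has compact support in $\mathcal Z$.

Fix $Z_0\in\mathcal Z$ and let $Z=Z_0+\zeta$. We shall show that (I) and (II) follow from countably many Borel conditions on $Z$, which do not involve $Z_0$ and which hold almost surely.

Trajectories starting within distance $1$ of $x_0$ stay in a fixed ball $\Omega$. For large $N$ and a fixed control, the map from $x_j$ to any later state is a bi-Lipschitz bijection of $\mathbb R^n$, with uniform constants.

Given small $\delta_i>0$, let $\Gamma=\{x:|g_i(x)|\le\delta_i\text{ for all }i\}$ and $D=\prod_i\delta_i$. By (H2), the $g_i$ are part of a coordinate system near each point of $g^{-1}(0)$. Consequently:

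$$|\Gamma\cap\Omega|\le CD,\qquad\operatorname{dist}(x,g^{-1}(0))\le C|g(x)|\ \text{ for }x\in\Omega\text{ with }|g(x)|\text{ small},\tag{12}$$

$$|\Gamma\cap\mathbb B(x,\rho)|\ge cD\rho^{n-r}\quad\text{if }g(x)=0,\ \operatorname{dist}(x,\Omega)\le1,\ \max_i\delta_i\le\rho\le1.\tag{13}$$

A *tail* is a sequence $(u_J,\dots,u_{N-1})$. Two tails are *separated* if they differ by at least $h$ in some entry.

**Lemma 5.** Condition on all coefficients except the $M_{N,j}$, and fix a starting state $x_J$ within distance $1$ of $x_0$. A given tail ends in $\Gamma$ with probability at most $\Lambda D$. Two separated tails both do so with probability at most $(\Lambda D)^2$. Here $\Lambda=C(h^2\sigma_N)^{-n}=e^{O(\log^2N)}$.

**Proof of Lemma 5.** Suppose $|u_j-u_j'|\ge h$, and condition on everything except $M=M_{N,j}$. This matrix affects only step $j$. It adds $h\sigma_NM\hat u_j$ and $h\sigma_NM\hat u_j'$ to the two states.

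The parallelogram spanned by $\hat u_j$ and $\hat u_j'$ has area at least $h$. So the two added vectors have a joint density bounded by $C(h^3\sigma_N^2)^{-n}$. By (12) and the bi-Lipschitz property, each vector must lie in a set of volume at most $CD$ that does not depend on $M$. This gives the second estimate. The first is proved in the same way. Lemma 5 is proved.

Fix an open set $W\subset\mathcal R$ and $s>0$. For an integer $d\ge1$, consider the perturbations $Z$ with the following property:

> Whenever $N>d$, $J<N/d$ and $|y-x_0|<1/d$, there are at least $e^{sN}$ pairwise separated tails that steer $x_J=y$ to points with $|g|\le dh$, and all of whose extensions to full controls lie in $W$.

Let $\mathcal O_d(W,s)$ be the interior of this set of perturbations in the uniform norm.

**Lemma 6.** Suppose that, for the perturbation $Z$, some $\mu\in W$ is regular and satisfies $g(x^\mu(1))=0$ and $S(\mu)>s$. Then $Z\in\mathcal O_d(W,s)$ for some $d$.

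**Proof of Lemma 6.** Otherwise the property fails along a sequence of small modifications with $d\to\infty$ and $N>d$. We construct the required tails along this sequence.

If $U$ is finite, choose $s'\in(s,S(\mu))$. Lemma 2 gives families of at least $e^{s'N}$ controls that converge uniformly to $\mu$. Apply Lemma 4 to each member and delete its first $J$ entries. Only $o(N)$ entries are affected, so this operation is at most $e^{o(N)}$-to-one. At least $e^{sN}$ distinct tails remain, and distinct tails are separated for large $N$.

If $U$ is infinite, it contains $h$-separated subsets $F_N$ with $|F_N|\to\infty$. Take $u^N\to\mu$. Starting at index $J$, overwrite $\lceil sN/\log|F_N|\rceil=o(N)$ entries in all possible ways by elements of $F_N$. Then apply Lemma 4, which leaves these entries unchanged.

In both cases $|g|\le Ch\le dh$, and all extensions lie in $W$ for large $d$. This is a contradiction. Lemma 6 is proved.

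**Lemma 7.** Let $\beta_i>0$, $s=\sum_i\beta_i$ and $\delta_i=e^{-\beta_iN}$. Almost surely, if $Z\in\mathcal O_d(W,s)$, then for all large $N$ some discrete control in $W$ steers $x_0$ into $\Gamma$.

**Proof of Lemma 7.** Put

$$\ell=\lceil\log N\rceil,\qquad K=\ell^6,\qquad\rho=\sigma_K/(8K).$$

Note that $1/\rho=N^{o(1)}$. For $1\le i\le\ell^5$, let $\xi_i$ be the column of $M_{K,i}$ that multiplies the first coordinate of $u$. Let $Z^N$ be obtained from $Z$ by setting these columns and all the $M_{N,j}$ to zero.

Then $Z^N\to Z$ uniformly, and $\mathcal O_d(W,s)$ is open. We condition on the coefficients that make up $Z^N$ and assume that $Z^N\in\mathcal O_d(W,s)$. By the Borel–Cantelli lemma, it suffices to bound the conditional probability of failure by $O(N^{-2})$.

Divide $[0,(\ell^5+\frac12)/K)$ into $\ell^3$ consecutive intervals, called *stages*. Each has length $O(\ell^{-4})$ and contains the supports of $\ell^2$ of the functions $\psi(Kt-i)$, $1\le i\le\ell^5$. Let $J=O(N/\ell)$ be the first mesh index after the last stage.

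Partition $\mathbb R^n$ into congruent cubes of diameter $\rho$. Let $\mathcal Q_k$ be the family of cubes meeting $\mathbb B(x_0,C_0k\ell^{-4})$, where $C_0$ is fixed below. For $k\le\ell^3$, this family has at most $N$ members. A set is *$\gamma$-thick on $\mathcal Q_k$* if it occupies at least the fraction $\gamma$ of each of these cubes.

*Step 1: the tails.* Take $Q\in\mathcal Q_{\ell^3}$. Choose $L=\lceil1/D\rceil$ tails as in the definition of $\mathcal O_d(W,s)$, for $Z^N$ and the center of $Q$. For each of them let

$$E_u=\{y\in Q:\ u\text{ steers }x_J=y\text{ into }\Gamma\text{ under the perturbation }Z\}.$$

These sets do not depend on the $\xi_i$.

Restoring the $M_{N,j}$ moves the endpoints by $O(\sigma_N)=o(h)$. By (12), the image of the center of $Q$ therefore lies within $O(h)=o(\rho)$ of $g^{-1}(0)$. So the image of $Q$ contains a ball of radius $c\rho$ centered on $g^{-1}(0)$. By (13),

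$$|E_u|\ge cD|Q|.$$

Lemma 5 and Fubini's theorem give

$$\mathbb E\sum_{u,u'}|E_u\cap E_{u'}|\le|Q|\big(L\Lambda D+(L\Lambda D)^2\big)\le2|Q|(L\Lambda D)^2.$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-N^{-3}$,

$$\Big|\bigcup_uE_u\Big|\ge\frac{(\sum_u|E_u|)^2}{\sum_{u,u'}|E_u\cap E_{u'}|}\ge\frac{c^2|Q|}{2N^3\Lambda^2}\ge e^{-C\ell^2}|Q|.$$

Let $A_{\ell^3}$ be the union of all the sets $E_u$ over all the cubes. With probability at least $1-N^{-2}$, it is $e^{-C\ell^2}$-thick on $\mathcal Q_{\ell^3}$. From now on we also condition on the $M_{N,j}$ and assume this event.

*Step 2: one stage.* For each index $i$ belonging to stage $k$, consider the control on that stage with $u_j=e_1$ when $|Kt_j-i|\le\frac14$, and $u_j=0$ otherwise. It carries the state $y$ at the beginning of the stage to a state $\Psi_i(y,\xi_i)$ at its end. No other column $\xi_{i'}$ enters this map.

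The value $e_1$ is used at $N/(2K)+O(1)$ steps, and the stage has length $o(1)$. Hence, uniformly,

$$\partial_\xi\Psi_i=4\rho\,(I+o(1)),\qquad\partial_y\Psi_i=I+o(1),\qquad|\Psi_i-y|\le C\ell^{-4}.\tag{14}$$

Given $Q\in\mathcal Q_{k-1}$, let $Q_i$ be the cube containing the image of its center under $\Psi_i(\cdot,0)$. For $C_0$ large enough, $Q_i\in\mathcal Q_k$. For $y\in Q$ we have $Q_i\subset\mathbb B(\Psi_i(y,0),2\rho)$. By (14), the law of $\Psi_i(y,\xi_i)$ therefore has density at least $c_0/|Q|$ on $Q_i$, where $c_0=(10\sqrt n)^{-n}$.

Define, backward in $k$,

$$A_{k-1}=\bigcup_{i\text{ in stage }k}\Psi_i(\cdot,\xi_i)^{-1}(A_k).$$

The set $A_k$ depends only on the columns of the stages after $k$. Condition on these columns, and suppose that $A_k$ is $\gamma$-thick on $\mathcal Q_k$.

Choose $A^i\subset A_k\cap Q_i$ of volume $\gamma|Q|$, and let $E^i=\{y\in Q:\Psi_i(y,\xi_i)\in A^i\}$. Then

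$$|E^i|\le2\gamma|Q|,\qquad\mathbb P(y\in E^i)\ge c_0\gamma\quad\text{for every }y\in Q.$$

Reveal the $\xi_i$ one at a time. As long as less than half of $Q$ is covered, the volume newly covered by $E^i$ has conditional mean at least $c_0\gamma|Q|/2$. It is thus at least $c_0\gamma|Q|/4$ with conditional probability at least $c_0/8$.

A total of $\lceil8/c_0\rceil$ such successes covers the fraction $2\gamma$ of $Q$. Split the $\ell^2$ trials into that many nearly equal groups. The probability that some group has no success while less than half of $Q$ is covered is at most $Ce^{-c\ell^2}$. Hence $A_{k-1}$ is $\min(2\gamma,\frac12)$-thick on $\mathcal Q_{k-1}$, except with probability $CNe^{-c\ell^2}$.

*Step 3: conclusion.* Since $2^{\ell^3-1}e^{-C\ell^2}>1$ for large $N$, repeating Step 2 makes $A_1$ $\frac12$-thick on $\mathcal Q_1$. In the first stage, each of the $\ell^2$ controls then carries $x_0$ into $A_1$ with probability at least $c_0/2$, independently of the others.

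So $x_0\in A_0$, except with probability $O(N^{-2}+\ell^3Ne^{-c\ell^2})=O(N^{-2})$. The resulting control extends one of the chosen tails, and hence lies in $W$. Lemma 7 is proved.

**Proof of Theorems 2 and 3.** Fix countable bases of the spaces of relaxed controls involved.

To prove (I), consider an integer $k$, a basic set $W$, and rationals $\beta_i\ge0$ and $s<\sum_i\beta_i$ such that $|\{u:u^{[k]}\in W\}|\le e^{sN}$ for large $N$. Apply Lemma 5 and the Borel–Cantelli lemma. Almost surely, for some integer $d$ and all large $N$, none of these controls satisfies $|G_i|\le e^{-\beta_iN}/d$ for all $i$. There are countably many such conditions on $Z$, and they are Borel.

Suppose now that $S(\nu)<k\kappa$. Choose $\beta_i<\kappa_i$ when $\kappa_i>0$, and $\beta_i=0$ otherwise, so that $S(\nu)/k<s<\sum_i\beta_i$ for some rational $s$. Choose a basic set $W\ni\nu$ by (11). Since $\delta_{iN}\le e^{-\beta_iN}/d$ for large $N$, the block controls of the sequence in (I) eventually avoid $W$. So they cannot converge to $\nu$, which proves (I).

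To prove (II), impose the conclusion of Lemma 7 for all basic $W$, all $d$, and all positive rational $\beta_i$. These conditions are Borel as well. Indeed, the discrete controls in $W$ form a $\sigma$-compact set, so the set of $Z$ for which one of them ends in $\Gamma$ is $F_\sigma$.

Given $\mu$ as in (II), choose rational $\beta_i>\kappa_i$ with $\sum_i\beta_i<S(\mu)$. By Lemmas 6 and 7, for all large $N$ every basic neighborhood of $\mu$ contains a control with $|G_i|\le e^{-\beta_iN}\le\delta_{iN}$. A diagonal choice gives (II).

Lemma 3 completes the proof of Theorems 2 and 3.

## IV. Proof of Theorem 4

We use two standard facts [15]. The variance of an $L$-Lipschitz function of a standard Gaussian vector is at most $L^2$. A function of $O(N)$ independent variables, each of which changes it by $O(1/N)$, deviates from its mean by a fixed amount with probability at most $2e^{-cN}$.

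**Lemma 8.** Let $\omega$ be a standard Gaussian vector whose dimension depends on $N$. Let $A$ have a fixed number $d$ of rows and satisfy $cI\le AA^*\le CI$, and let $R$ be $o(1)$-Lipschitz. Then for every box $\Pi\subset\mathbb R^d$,

$$\mathbb P\big(A\omega+R(\omega)\in\Pi\big)\le(1+o(1))\frac{|\Pi|}{\sqrt{\det(2\pi AA^*)}}.$$

Asymptotic equality holds if $\mathbb ER\to0$ and $\Pi$ shrinks to the origin.

**Proof of Lemma 8.** Write $\omega=\omega'+\omega''$, where $\omega'$ is the projection onto the row space of $A$. For fixed $\omega''$, the map $\omega'\mapsto A\omega'+R(\omega'+\omega'')$ is a bi-Lipschitz bijection onto $\mathbb R^d$. Its Jacobian is $(1+o(1))\sqrt{\det AA^*}$. The density of $\omega'$ is at most $(2\pi)^{-d/2}$, which gives the inequality.

If $\mathbb ER\to0$, the variance bound gives $R(\omega)\to0$ in probability, and hence $R(\omega'')\to0$ in probability. With probability tending to one, the preimage of $\Pi$ then lies in a ball of radius $o(1)$ about the origin. There the density is $(1+o(1))(2\pi)^{-d/2}$. Lemma 8 is proved.

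For a given $\mu$, write $w=w^\mu$ and define

$$\Sigma=2\int_0^1\operatorname{Cov}_{\mu_t}\big(w(t,\cdot)\big)\,dt,\qquad\Delta_j(u)=w(jh,u_{j-1})-w(jh,u_j).$$

Let $A_u$ be the matrix with columns $N^{-1/2}\Delta_j(u)$, $1\le j<N$. Let $\Xi(u,u')$ be the $2r\times2r$ Gram matrix of the rows of $A_u$ and $A_{u'}$.

**Lemma 9.** Let $\Sigma>0$. Assume either that $\kappa=0$, or that $U$ is finite, the system is in general position and $S(\mu)>\kappa$. Then there are $s>\kappa$, $c>0$ and families of $L\sim e^{sN}$ controls such that:

1. the controls converge uniformly to $\mu$, and $A_uA_u^*\to\Sigma$ uniformly;
2. $\Xi(u,u')\ge cI$ for all distinct members;
3. $A_uA_{u'}^*\to0$ uniformly outside $o(L^2)$ pairs.

**Proof of Lemma 9.** Draw $u$ with independent entries, where the law of $u_j$ is the average of $\mu_t$ over $[jh,(j+1)h)$. Then $u\to\mu$ in probability.

The cell averages of a bounded function, and their shifts by one cell, converge to that function in $L^2$. So for independent copies $u,u'$ we have $\mathbb E\,\Xi(u,u')\to\operatorname{diag}(\Sigma,\Sigma)$. Changing one entry changes $\Xi$ by $O(1/N)$, so $\Xi$ concentrates exponentially about its mean. For finite $U$, the variable $-N^{-1}\log\mathbb P(\{u\})$ has mean at least $S(\mu)$ and variance $O(1/N)$.

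Choose $\epsilon_N\to0$ slowly. Call $u$ *typical* if it is within $\epsilon_N$ of $\mu$, if $|A_uA_u^*-\Sigma|\le\epsilon_N$, and, for finite $U$, if $\mathbb P(\{u\})\le e^{-N(S(\mu)-\epsilon_N)}$. Then $u$ is typical with probability tending to one, and $|A_uA_{u'}^*|\le\epsilon_N$ with probability tending to one.

Call a typical pair *bad* if $\Xi(u,u')$ has an eigenvalue below $\epsilon$. We claim that, for some $\epsilon>0$ and $s_*>\kappa$,

$$\mathbb P\big((u,u')\text{ is bad}\big)\le e^{-s_*N}\quad\text{for large }N.\tag{15}$$

For $\kappa=0$ this follows from the concentration of $\Xi$.

Suppose $\kappa>0$. For a bad pair, some point $(\eta,\eta')$ of a fixed finite net on the unit sphere, depending on $\epsilon$, satisfies

$$\frac1N\sum_j\big(\langle\eta,\Delta_j(u)\rangle+\langle\eta',\Delta_j(u')\rangle\big)^2<2\epsilon.\tag{16}$$

Since $A_uA_u^*\to\Sigma>0$, this forces $|\eta'|\ge c_1$ for small $\epsilon$, with $c_1>0$ independent of $\epsilon$.

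Fix $\gamma>0$. By general position, the continuous function

$$\phi(t,\eta')=\min_{v\ne v'}|\langle\eta',w(t,v)-w(t,v')\rangle|$$

is positive for a.e. $t$ whenever $\eta'\ne0$. By Dini's theorem, $\int_0^1(1-\phi/4\chi)^+dt\to0$ as $\chi\downarrow0$, uniformly for $c_1\le|\eta'|\le1$. Passing to Riemann sums, we find $\chi>0$ such that $\phi(jh,\eta')>2\chi$ outside $\gamma N$ indices, for all such $\eta'$ and all large $N$.

Take $\epsilon\le\gamma\chi^2/2$. Outside another $\gamma N$ indices, the terms in (16) are at most $\chi^2$. At every remaining index, $u_j'$ is determined by $u$, $u_{j-1}'$ and the net point. Hence a given $u$ has at most

$$C\sum_{k\le2\gamma N}\binom Nk|U|^{k+1}$$

bad partners. Each has probability at most $e^{-N(S(\mu)-\epsilon_N)}$. Since $S(\mu)>\kappa$, a small $\gamma$ gives (15).

Now take $s\in(\kappa,s_*)$ and draw $\lceil e^{sN}\rceil$ controls independently. The expected numbers of atypical controls and of bad pairs are $o(e^{sN})$. The expected number of pairs with $|A_uA_{u'}^*|>\epsilon_N$ is $o(e^{2sN})$. By Markov's inequality, some sample satisfies bounds of all three orders. Delete its atypical members and the members of bad pairs. Lemma 9 is proved.

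**Proof of Theorem 4.** The rank condition in (H2) is not used in this proof or in Section II. Let $W$ be an open set containing a control $\mu$ as in (II). We show that, with probability tending to one, some control in $W$ meets the equality tolerances.

We first arrange that $\Sigma>0$. In case (b) this is automatic. Indeed, if $\eta^*\Sigma\eta=0$ with $\eta\ne0$, general position makes $\mu$ ordinary, whereas $S(\mu)>0$.

In case (a), use the notation of Lemma 1 with $\bar\mu=\mu$. By (9) and compactness, there are $\mu^1,\dots,\mu^k$ such that the vectors $g'(\tilde x)y(\mu^l)$ positively span $\mathbb R^r$. Thus $g\circ\xi$ is a submersion at $0$, and the kernel of its derivative contains a vector with positive entries. The implicit function theorem gives arbitrarily small $z$ with positive entries and $g(\xi(z))=0$. The control $\mu(z)$ is then regular and lies in $W$.

Suppose that $\eta^*\Sigma\eta=0$ for $\mu(z)$. Then, for a.e. $t$, the function $\langle\eta,w^{\mu(z)}(t,\cdot)\rangle$ is almost everywhere constant for the measure $\mu(z)_t$. This measure dominates $\mu_t$ and every $\mu^l_t$. Hence $\eta^*(g\circ\xi)'(z)=0$, and so $\eta=0$. We replace $\mu$ by $\mu(z)$.

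Take the families of Lemma 9. By Lemma 4, we can change $o(N)$ entries of each member so that $|\mathbb EG(u)|\le Ch$, where the expectation is over the mesh. This changes all Gram matrices by $o(1)$, so properties 1–3 persist.

Moving the node $t_j$ lengthens one step and shortens the next. Differentiation therefore gives $\partial G(u)/\partial t_j=\Delta_j(u)+o(1)$, uniformly in $j$, in the members of the family and in the mesh. It follows that

$$N^{3/4}G(u)=A_u\hat\omega+R_u(\hat\omega),$$

where $R_u$ is $o(1)$-Lipschitz on the cube $[-\log N,\log N]^{N-1}$. Since $\mathbb E\hat\omega=0$, we also have $\mathbb ER_u(\hat\omega)=O(N^{-1/4})$.

Put $Y_u=A_u\omega+R_u(\hat\omega)$. With probability tending to one, $\hat\omega=\omega$, and then $Y_u=N^{3/4}G(u)$ for every $u$.

Choose $\beta_i>\kappa_i$ with $\sum_i\beta_i=s$, and let

$$\Pi=\prod_i\big[-N^{3/4}e^{-\beta_iN},\,N^{3/4}e^{-\beta_iN}\big],\qquad P=\frac{|\Pi|}{\sqrt{\det(2\pi\Sigma)}}.$$

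Then $LP\asymp N^{3r/4}\to\infty$. By Lemma 8 with $d=r$, we have $\mathbb P(Y_u\in\Pi)=(1+o(1))P$. By Lemma 8 with $d=2r$, the probability $\mathbb P(Y_u\in\Pi,\,Y_{u'}\in\Pi)$ is at most $CP^2$ for all distinct pairs, and at most $(1+o(1))P^2$ outside $o(L^2)$ pairs.

The number of members with $Y_u\in\Pi$ thus has mean $(1+o(1))LP$ and variance $o((LP)^2)$. By Chebyshev's inequality, it is positive with probability tending to one. Since $e^{-\beta_iN}\le\delta_{iN}$ for large $N$, this proves the assertion about $W$.

Property (I) is trivial in case (a). In case (b), take $k$, a basic set $W$ and a rational $s<\kappa$ such that $|\{u:u^{[k]}\in W\}|\le e^{sN}$ for large $N$. On any mesh, a given control meets the tolerances for a set of right-hand sides $b$ of volume $2^r\prod_i\delta_{iN}$. By Fubini's theorem,

$$\int_{\mathbb R^r}\mathbb P\big(\text{some }u\text{ with }u^{[k]}\in W\text{ meets the tolerances for }b\big)\,db\le2^re^{sN}\prod_i\delta_{iN}.$$

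The right-hand side is summable in $N$. So for almost every $b$ the integrand tends to zero, simultaneously for all these $k$, $W$ and $s$.

For each $b$ under consideration, we now have countably many sequences of events whose probabilities tend to one. There is one for each basic set containing a control as in (II). In case (b) there is also one for each triple $(k,W,s)$ above.

Let $\mathcal M_N$ be the intersection of the $N$th events from the first $k_N$ sequences, where $k_N\to\infty$ so slowly that $\mathbb P(\mathcal M_N)\to1$. Along any meshes chosen from the $\mathcal M_N$, property (I) follows from (11), and (II) follows by a diagonal choice. Lemma 3 completes the proof of Theorem 4.

## References

[1] B.S. Mordukhovich, *Approximation Methods in Problems of Optimization and Control*, Nauka, Moscow, 1988.

[2] B.S. Mordukhovich, I. Shvartsman, The approximate maximum principle in constrained optimal control, *SIAM J. Control Optim.*, 43, 2004, pp. 1037–1062.

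[3] B.S. Mordukhovich, I. Shvartsman, Nonsmooth approximate maximum principle in optimal control, *Proc. 50th IEEE CDC-ECC*, Orlando, 2011.

[4] B.S. Mordukhovich, I. Shvartsman, Approximate maximum principle for discrete approximations of optimal control systems with nonsmooth objectives and endpoint constraints, *ESAIM Control Optim. Calc. Var.*, 19, 2013, pp. 811–827.

[5] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, I, II, Springer, Berlin, 2006.

[6] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[7] B.R. Hunt, T. Sauer, J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.*, 27, 1992, pp. 217–238.

[8] C. Borgs, J. Chayes, B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms*, 19, 2001, pp. 247–288.

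[9] C. Borgs, J. Chayes, S. Mertens, B. Pittel, Phase diagram for the constrained integer partitioning problem, *Random Structures Algorithms*, 24, 2004, pp. 315–380.

[10] G.S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Structures Algorithms*, 12, 1998, pp. 51–62.

[11] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, L. Trevisan, On the multidimensional random subset sum problem, arXiv:2207.13944.

[12] J. Kim, I. Yang, Hamilton–Jacobi–Bellman equations for maximum entropy optimal control, arXiv:2009.13097.

[13] H. Wang, T. Zariphopoulou, X.Y. Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, *J. Mach. Learn. Res.*, 21, 2020.

[14] F. Colonius, C. Kawan, Invariance entropy for control systems, *SIAM J. Control Optim.*, 48, 2009, pp. 1701–1721.

[15] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
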